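# Two-agent uncertain Nash games: Exponential lower bounds for bounded, equilibrium-preserving extended games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dualizing a robust coupling constraint turns an uncertain generalized Nash game into a small deterministic "extended game". This preserves the variational equilibria, but it can create other equilibria that the uncertain game does not have. We determine the price of excluding them for jointly convex extended games that keep the original costs, use private auxiliary variables, and have a compact feasible set independent of the costs. With two agents, one robust constraint, and an uncertainty polytope with $m$ facets, $2^{\Theta(m)}$ coupling inequalities are necessary and sufficient in the worst case. The lower bound allows arbitrary closed convex local sets and extends to semidefinite coupling. It follows from a conversion of equilibrium-preserving extended games into monotone span programs. For linear coupling we also prove a $2^{\Omega(\sqrt m)}$ bound when stability is required only against deviations that leave a tenth of the firm capacity unused.

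## I. Introduction

Agents who share a resource often have to commit to decisions before knowing how much those decisions will supply or consume. Requiring feasibility for every disturbance leads to a generalized Nash equilibrium problem (GNEP) [2] with robust coupling constraints. For polyhedral disturbances, linear programming duality replaces each such constraint by a short list of deterministic ones, and the dual variables become part of the agents' strategies.

This device is used in [3], [4] to compute approximate equilibria. Fochesato, Fabiani and Lygeros [1] apply it to both local and global disturbances. Their Theorem 1 states that the generalized Nash equilibria (GNE) of the extended game project exactly onto the worst-case GNE. The correspondence holds for variational equilibria, which are the ones their algorithm seeks. For general GNE one direction fails, because an agent can hold an oversized dual variable at no cost and thereby block its opponent (Example 1).

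We ask whether a better extended game can restore the full correspondence. We are not aware of a published lower bound for this question. Bounds on extended formulations [5], [6] do not answer it, since the robust feasible set has an extended formulation of linear size. Reformulations by exact penalization, such as [7], modify the costs and lie outside the class studied here.

We consider jointly convex extended games with unchanged costs, private auxiliary variables, and a compact feasible set that does not depend on the costs. Our results concern a game between a supplier with uncertain yields and a consumer with one scalar decision.

1. The least number of coupling inequalities that preserves the equilibrium set lies between a monotone span program size, divided by the supplier's dimension, and a $(\min,+)$ formula size (Theorem 1).
2. For uncertainty polytopes with at most $m$ facets, its worst-case value is $2^{\Theta(m)}$. The same holds for the order of a semidefinite coupling constraint (Theorem 2).
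3. For doubly stochastic $n\times n$ uncertainty, the least number of linear coupling inequalities is $2^{\Theta(n)}$, even if a constant margin may be wasted (Theorem 3).
4. Box uncertainty admits linear size, while uncertainty given by flows on the complete $n$-node digraph needs size $n^{\Theta(\log n)}$ (§IV).

The link between equilibria and span programs is, to our knowledge, new. The tools used on the complexity side are not. Span programs come from [8], and the rank method from [9], [10]. Our rank computation follows Robere, Pitassi, Rossman and Cook [11] and Pitassi and Robere [12], the latter proving strongly exponential bounds for a function in NP. Oliveira and Pudlák [13] separated monotone linear programs from monotone span programs. To obtain an exponent linear in the number of facets, we use a flow contradiction of the type studied in [14], with a truncated product similar to that in [15]. Theorem 3 uses the symmetrization of Raz and Wigderson [16] and the corruption lemma of [17]. Our upper bound splits a budget along a formula, much as [18] splits a secret.

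Proofs are collected in the Appendix.

### A. Preliminaries

*1) Notation.* We write $[p]=\{1,\dots,p\}$, $e_j$ for a unit vector, and $\mathbf 1_H$ for the indicator vector of $H\subseteq[p]$. The symbols $\operatorname{aff}$ and $\operatorname{ri}$ denote affine hull and relative interior. A linear map sends the relative interior of a convex set onto the relative interior of its image [19, Th. 6.6].

*2) Span programs.* A real monotone span program is a list of vectors, each labelled by an element of $[p]$, together with a nonzero target vector. It computes the function $f:2^{[p]}\to\{0,1\}$ for which $f(H)=1$ exactly when the vectors with labels in $H$ span the target. The least length of such a list is $\operatorname{msp}(f)$.

*3) Formulas.* A $(\min,+)$ formula is a rooted binary tree with affine functions at the leaves and $\min$ or $+$ at the inner nodes. We write $L(\varphi)$ for the least number of leaves of a formula that agrees with $\varphi$ on its domain.

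## II. Extended games for an uncertain coupling constraint

### A. Mathematical setup

Agent 1, the supplier, chooses activity levels $x\in\Omega_1=[0,p]^p$ for $p$ options. Agent 2, the consumer, chooses a demand $t\in\Omega_2=[0,2]$. They minimize costs $J_1(x,t)$ and $J_2(x,t)$. One unit of firm capacity is always available, and the rest comes from uncertain yields:

$$t\le 1+\xi^\top x\qquad\text{for all }\xi\in\Xi:=\{-(a+P\delta)\mid \delta\in\Delta\}. \tag{1}$$

**Standing Assumption 1.** The set $\Delta=\{\delta\mid D\delta\le d\}$ is a polytope given by at most $m$ inequalities, with $d>0$. Moreover, $\Xi\subseteq\mathbb R^p_{\ge0}$ and $0\notin\Xi$. □

Any nonempty polytope described by $m$ inequalities and some equations is an affine image of such a $\Delta$: parametrize its affine hull around a relative interior point. Constraint (1) is an instance of the model of [1] in which neither the consumer's coefficient nor the capacity is uncertain.

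Define the guaranteed supply, the slack, and the feasible set with margin $\varepsilon\in[0,1)$ by

$$\varphi(x)=\min_{\xi\in\Xi}\xi^\top x\quad(x\in\Omega_1),\qquad \sigma_\xi(x,t)=1+\xi^\top x-t,$$

$$\mathcal X_\varepsilon=\{(x,t)\in\Omega_1\times\Omega_2\mid t\le1-\varepsilon+\varphi(x)\}.$$

The robust feasible set is $\mathcal X=\mathcal X_0$, and it satisfies Slater's condition. A *worst-case GNE* is a point of $\mathcal X$ at which neither agent can lower its cost by a unilateral deviation within $\mathcal X$.

Our lower bounds use only the *target costs*

$$J_1=\tfrac12\|x-\hat x\|^2,\qquad J_2=\tfrac12(t-\hat t)^2,\qquad(\hat x,\hat t)\in\mathbb R^{p+1}. \tag{2}$$

Their pseudo-gradient is 1-strongly monotone and 1-Lipschitz.

### B. Exact and approximate extended games

The reformulation of [1] gives the supplier an extra vector $y$ and replaces (1) by

$$y\ge0,\qquad D^\top y=P^\top x,\qquad t+a^\top x+d^\top y\le1. \tag{3}$$

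There is one coupling inequality, and the feasible set is compact because $d>0$.

**Example 1.** Let $p=1$, $a=-3/2$, $P=1/2$ and $\Delta=[-1,1]$, so that (1) reads $t\le1+x$. For the targets $(\hat x,\hat t)=(1,2)$, the only worst-case GNE is $(1,2)$. System (3) becomes

$$y^+,y^-\ge0,\qquad y^+-y^-=x/2,\qquad t-3x/2+y^++y^-\le1 .$$

At $x=1$, $(y^+,y^-)=(3/2,1)$ and $t=0$, the supplier has zero cost and the consumer cannot move. This is a GNE of the extended game whose projection is not a worst-case GNE. □

We allow any repair from the following class, which contains (3).

**Definition 1 (extended game).** An extended game has strategies $w_1=(x,y_1)$ and $w_2=(t,y_2)$, the original costs, and a nonempty compact joint feasible set

$$Q=\{w\in\mathcal W_1\times\mathcal W_2\mid Rw=c,\ S(w)\succeq0\}$$

that does not depend on the costs. The sets $\mathcal W_i$ are finite-dimensional, closed and convex, and $S$ is an affine map into the symmetric $r\times r$ matrices. The *size* is $r$. The coupling is *linear* if $S(w)=\operatorname{diag}(s(w))$, so that it consists of $r$ inequalities $s(w)\ge0$. □

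Auxiliary variables, local constraints and coupling equations are not counted in the size. We put $\pi(w)=(x,t)$, say that $w$ lies *over* $\pi(w)$, and write $\sigma_\xi(w)$ for $\sigma_\xi(\pi(w))$.

**Definition 2.** An extended game is *exact* if, for all costs, its GNE project onto the set of worst-case GNE. It is *$\varepsilon$-sound* if, for all costs (2), each of its GNE lies over a point of $\mathcal X$ at which neither agent can lower its cost by a unilateral deviation ending in $\mathcal X_\varepsilon$. □

Soundness becomes weaker as $\varepsilon$ grows. It has the following geometric consequences.

**Lemma 1.** An $\varepsilon$-sound extended game satisfies:

(i) $\mathcal X_\varepsilon\subseteq\pi(Q)\subseteq\mathcal X$.

(ii) If $w\in Q$ and a point of $\mathcal X_\varepsilon$ differs from $\pi(w)$ at most in the decision of agent $i$, then some $w'\in Q$ over that point differs from $w$ at most in block $i$.

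Conversely, (i) and (ii) with $\varepsilon=0$ imply exactness. Hence exactness and $0$-soundness are equivalent. □

We denote by $r_{\rm sdp}(\Xi)$ the least size of an exact extended game, and by $r_{\rm lin}(\Xi)\ge r_{\rm sdp}(\Xi)$ the least size under linear coupling.

**Remark 1.** Compactness cannot be dropped from our lower bounds. Substitute $y=y_1+y_2$ in (3), with each $y_i$ unrestricted and owned by agent $i$. Either agent can then reset $y$, so the game is exact with at most $m+1$ coupling inequalities, but its feasible set is unbounded. It is also essential that all GNE are considered. Whenever $\pi(Q)=\mathcal X$, a point $w$ solves the variational inequality on $Q$ exactly when $\pi(w)$ solves the one on $\mathcal X$. □

## III. Bounds on the size of extended games

### A. Rest points and certificates

Suppose the agents take turns replacing their strategy by an average of several unilateral deviations that leaves $(x,t)$ unchanged. The auxiliary variables may drift, but compactness forces the mean drift to vanish. This gives a point that both agents can decompose.

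**Lemma 2 (rest point).** Let the extended game be $\varepsilon$-sound. Let $\bar x=\sum_j\alpha_jx^j$ and $\bar t=\theta t^++(1-\theta)t^-$ be finite convex combinations with $(x^j,\bar t),(\bar x,t^\pm)\in\mathcal X_\varepsilon$. Then $Q$ contains points $w^0$ over $(\bar x,\bar t)$, $w^j$ over $(x^j,\bar t)$ and $w^\pm$ over $(\bar x,t^\pm)$ such that

$$w^j_2=w^0_2,\qquad w^\pm_1=w^0_1,\qquad w^0=\sum_j\alpha_jw^j=\theta w^++(1-\theta)w^-. \tag{4}$$

□

Next we express the slack of each scenario through the coupling constraints. Let $\Xi^*$ be the set of vertices of $\Xi$ that minimize $\xi^\top x$ for some strictly positive $x$.

**Lemma 3 (certificates).**

(i) In an exact extended game, for each $\xi\in\Xi^*$ there is $\Lambda_\xi\succeq0$ such that $\sigma_\xi(w)=\operatorname{tr}(\Lambda_\xi S(w))$ on $Q$.

(ii) In an $\varepsilon$-sound extended game with linear coupling, for each $\xi\in\Xi$ there are $\lambda_\xi\ge0$ and affine functions $g_1,g_2$, depending on $\xi$, such that on $Q$

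$$\sigma_\xi(w)=\lambda_\xi^\top s(w)+g_1(w_1)+g_2(w_2),\qquad g_1(w_1)\ge0,\quad g_2(w_2)\ge0. \tag{5}$$

□

### B. Exact extended games

Call $H\subseteq[p]$ a *hedge* if no scenario makes all its options fail together. Let $f_\Xi$ be the indicator of hedges:

$$f_\Xi(H)=1\iff\text{no }\xi\in\Xi\text{ vanishes on }H\iff\varphi(\mathbf 1_H)>0 .$$

**Theorem 1.** For extended games in the sense of Definition 1,

$$\frac{\operatorname{msp}(f_\Xi)}{p}\le r_{\rm lin}(\Xi)\le L(\varphi),\qquad \frac{\operatorname{msp}(f_\Xi)}{p}\le r_{\rm sdp}(\Xi)^2 .$$

The upper bound is achieved by a polyhedral game with $O(L(\varphi))$ auxiliary variables and $O(L(\varphi))$ additional local constraints. □

Since $\Delta$ has at most $2^m$ vertices, $L(\varphi)\le2^m$. In general, no exact extended game improves on listing these scenarios by more than a constant factor in the exponent.

**Theorem 2.** There is a constant $c_0>0$ such that, for all large $m$, some instance of (1) with $p\le m$ and at most $m$ inequalities in $\Delta$ satisfies

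$$2^{c_0m}\le r_{\rm sdp}(\Xi)\le r_{\rm lin}(\Xi)\le2^m .$$

□

The constant given by our proof is very small, and we have not tried to optimize it.

### C. Extended games with a margin

The span program argument relies on exact zeros. For linear coupling, nonnegativity gives a second argument that tolerates a constant margin.

**Theorem 3.** Let $\Xi$ be the set of doubly stochastic $n\times n$ matrices, so that $p=m=n^2$. Uniformly in $\varepsilon\in[0,1/10]$, the least size of an $\varepsilon$-sound extended game with linear coupling, in the sense of Definition 1, is $2^{\Theta(n)}$. □

Thus a smaller game has, for some target costs, an equilibrium with one of two defects. Either it is robustly infeasible, or an agent is denied a profitable deviation that would leave a tenth of the firm capacity spare in every scenario.

## IV. Illustrative examples

The number of scenarios alone does not determine the size. If $\Delta=[-1,1]^k$ and $P$ has columns $P_1,\dots,P_k$, then

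$$\varphi(x)=-a^\top x+\sum_{l=1}^k\min\{P_l^\top x,-P_l^\top x\}.$$

Theorem 1 gives $r_{\rm lin}\le2k+1$, although $\Delta$ has $2^k$ vertices. Network uncertainty lies strictly between this case and that of Theorem 2.

**Proposition 1.** Let $\Xi$ be the set of unit flows from node $1$ to node $n$ in the complete digraph on $[n]$ with unit capacities. Then $r_{\rm lin}(\Xi)$ and $r_{\rm sdp}(\Xi)$ are both $n^{\Theta(\log n)}$. □

| Uncertainty | Inequalities in $\Delta$ | $r_{\rm lin}$ |
|---|---|---|
| Box of dimension $k$ | $2k$ | at most $2k+1$ |
| Unit flows on $n$ nodes | at most $2n^2$ | $n^{\Theta(\log n)}$ |
| Doubly stochastic matrices | $n^2$ | $2^{\Theta(n)}$ |
| Worst case | $m$ | $2^{\Theta(m)}$ |

In every row, the single coupling inequality in (3) suffices to preserve the variational equilibria.

## V. Conclusion

Among compact, jointly convex extended games with private variables, unchanged costs and a cost-independent feasible set, preserving all equilibria can require exponential size with only two agents. For general polyhedral uncertainty, small reformulations of this kind can retain the variational equilibria, but cannot exclude spurious non-variational ones.

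Two questions remain open. We do not know whether the bound with a constant margin can be raised from $2^{\Omega(\sqrt m)}$ to $2^{\Omega(m)}$, or whether it extends to semidefinite coupling.

## Appendix

### A. Proofs of §II

*Proof of Lemma 1.* Any $w\in Q$ is a GNE for the targets $\pi(w)$. Hence $\pi(Q)\subseteq\mathcal X$.

For (ii), take $i=1$; the other case is symmetric. Let $\pi(w)=(x,t)$ and $(x',t)\in\mathcal X_\varepsilon$, and use the targets $(x',t)$. Choose $w_1'$ to minimize $J_1$ over the nonempty compact set $\{u\mid(u,w_2)\in Q\}$. The consumer has zero cost, so $(w_1',w_2)$ is a GNE. By soundness, the decision in $w_1'$ is $x'$.

From any point of $Q$ over $(x,t)$, property (ii) permits successive moves to $(x,0)$, to $(x',0)$, and to any prescribed $(x',t')\in\mathcal X_\varepsilon$. The intermediate points lie in $\mathcal X_\varepsilon$ because $\varphi\ge0$. This completes (i).

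Conversely, assume (i) and (ii) with $\varepsilon=0$. The decisions available to an agent at $w\in Q$ are exactly those available at $\pi(w)$ in $\mathcal X$. So $w$ is a GNE if and only if $\pi(w)$ is a worst-case GNE. Since $\pi(Q)=\mathcal X$, the game is exact. This direction does not use compactness. ∎

### B. Proofs of §III

*Proof of Lemma 2.* By convexity of $\mathcal X_\varepsilon$ and Lemma 1, the set $F$ of points of $Q$ over $(\bar x,\bar t)$ is nonempty. It is also compact and convex.

Let $\mathcal R_1\subseteq F\times F$ consist of the pairs $(u,\sum_j\alpha_ju^j)$, where $u\in F$, each $u^j\in Q$ lies over $(x^j,\bar t)$, and $u^j_2=u_2$. Define $\mathcal R_2$ in the same way from the consumer's deviations to $t^\pm$. Both relations are linear images of compact convex sets. By Lemma 1(ii), every $u\in F$ has a successor under each.

Choose a sequence with $(u^{(2k)},u^{(2k+1)})\in\mathcal R_1$ and $(u^{(2k+1)},u^{(2k+2)})\in\mathcal R_2$. Let $\bar u_N$ and $\bar v_N$ be the averages of $u^{(2k)}$ and $u^{(2k+1)}$ over $0\le k<N$. Convexity gives

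$$(\bar u_N,\bar v_N)\in\mathcal R_1,\qquad\Big(\bar v_N,\ \bar u_N+\frac{u^{(2N)}-u^{(0)}}N\Big)\in\mathcal R_2 .$$

Along a convergent subsequence we obtain $(u,v)\in\mathcal R_1$ and $(v,u)\in\mathcal R_2$. The first relation forces $u_2=v_2$, and the second forces $u_1=v_1$. Then $w^0=u=v$ satisfies (4). ∎

*Proof of Lemma 3.* Replace each $\mathcal W_i$ by the projection of $Q$ onto block $i$. This leaves $Q$ unchanged. Fix $w^\circ\in\operatorname{ri}Q$, so that $w_i^\circ\in\operatorname{ri}\mathcal W_i$. By Lemma 1, $\sigma_\xi\ge0$ on $Q$.

(i) Put $C=\operatorname{aff}Q\cap(\mathcal W_1\times\mathcal W_2)$, so that $Q=\{w\in C\mid S(w)\succeq0\}$. Each $w\in Q$ has positive weight in some convex combination of points of $Q$ that equals $w^\circ$. Hence $S(w)$ vanishes on $\ker S(w^\circ)$ for $w\in Q$, and therefore for all $w\in\operatorname{aff}Q$.

After restricting $S$ to the range of $S(w^\circ)$, the point $w^\circ$ is strictly feasible. Lagrange duality [20, §8.3] then gives $\Lambda_\xi\succeq0$ such that

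$$g(w):=\sigma_\xi(w)-\operatorname{tr}(\Lambda_\xi S(w))\ge0\quad\text{on }C.$$

If that range is zero, take $\Lambda_\xi=0$. It remains to show that $g$ vanishes.

Choose $x^*>0$ for which $\xi$ is a minimizer, scaled so that $x^*\in\operatorname{int}\Omega_1$ and $\varphi(x^*)<1$. We have $\varphi(x^*)>0$ because $\xi\ne0$. Put $t^*=1+\varphi(x^*)$. Scaling $x^*$ up slightly shows that $t^*$ is interior to the interval of demands occurring in $\mathcal X=\pi(Q)$.

It follows that $\operatorname{ri}\mathcal W_1$ contains a point with decision $x^*$, and $\operatorname{ri}\mathcal W_2$ contains one with decision $t^*$. Complete each to a point of $Q$. By Lemma 1(ii), the other agent can then move so that the point lies over $(x^*,t^*)$. The midpoint $w^*$ of the two resulting points has $w_i^*\in\operatorname{ri}\mathcal W_i$ for both $i$. Thus $C$ is a neighbourhood of $w^*$ in $\operatorname{aff}Q$.

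Finally, $\sigma_\xi(w^*)=0$ gives $g(w^*)\le0$. The affine function $g$ is nonnegative near $w^*$ in $\operatorname{aff}Q$, so it vanishes on $\operatorname{aff}Q$.

(ii) Minimize $\sigma_\xi$ over $\mathcal W_1\times\mathcal W_2$ subject to $s(w)\ge0$ and $Rw=c$. The constraints are affine, and $w^\circ$ is a feasible point in the relative interior of the domain. By [19, Th. 28.2], there are $\lambda_\xi\ge0$ and $\mu$ with

$$\sigma_\xi(w)-\lambda_\xi^\top s(w)-\mu^\top(Rw-c)\ge0\quad\text{on }\mathcal W_1\times\mathcal W_2 .$$

Write the left side as $g_1(w_1)+g_2(w_2)$, choosing the constants so that $\min_{\mathcal W_2}g_2=0$. Then $g_1\ge0$ on $\mathcal W_1$, and (5) follows. ∎

*Proof of Theorem 1.*

**Lower bounds.** Take an exact game of size $r$, with matrices $\Lambda_\xi$ from Lemma 3(i). Let $\mathcal V$ be the space of functions $\xi\mapsto\operatorname{tr}(\Lambda_\xi T)$ on $\Xi^*$. Here $T$ ranges over all $r\times r$ matrices, or over the diagonal ones if the coupling is linear. Thus $\dim\mathcal V\le r^2$, and $\dim\mathcal V\le r$ in the linear case. Put

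$$\mathcal U_j=\{h\in\mathcal V\mid h(\xi)=0\text{ whenever }\xi_j=0\}.$$

Form a span program by listing a basis of each $\mathcal U_j$ with label $j$, and take the constant function $1$ as target. It has at most $p\dim\mathcal V$ vectors, so it suffices to show that it computes $f_\Xi$.

Suppose $f_\Xi(H)=0$. For small $\eta>0$, a vertex minimizing $\xi^\top(\mathbf 1_H+\eta\mathbf 1)$ vanishes on $H$ and belongs to $\Xi^*$. Every function in $\sum_{j\in H}\mathcal U_j$ is zero at that vertex, so this sum does not contain the target.

Suppose $f_\Xi(H)=1$, and let $\beta=\min\{1,\varphi(\mathbf 1_H)\}>0$. Apply Lemma 2 with

$$x^j=|H|e_j,\quad\alpha_j=\frac1{|H|}\quad(j\in H),\qquad t^+=1+\beta,\quad t^-=0,\quad\theta=\frac1{1+\beta}.$$

Then $\bar x=\mathbf 1_H$ and $\bar t=1$. Write $S^0,S^j,S^\pm$ for the values of $S$ at the resulting points.

By (4), $S^0\succeq(1-\theta)S^-\succeq0$ with $\theta<1$. So the range of $S^-$ lies in that of $S^0$, and $S^--S^0=S^0B$ for some matrix $B$. Under linear coupling, $B$ can be taken diagonal. For every $\xi\in\Xi^*$,

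$$1=\sigma_\xi(w^-)-\sigma_\xi(w^0)=\operatorname{tr}(\Lambda_\xi S^0B)=\frac1{|H|}\sum_{j\in H}\operatorname{tr}(\Lambda_\xi S^jB).$$

If $\xi_j=0$, then $\operatorname{tr}(\Lambda_\xi S^j)=\sigma_\xi(w^j)=|H|\xi_j=0$. Both matrices are positive semidefinite, so $\Lambda_\xi S^j=0$. The $j$-th summand therefore lies in $\mathcal U_j$, and the program accepts $H$.

**Upper bound.** Fix a formula for $\varphi$, and let $\varphi_v$ be the function computed at node $v$. Give the supplier a variable $b_v$ and the consumer a variable $\tau_v$ for every node. Besides $x\in\Omega_1$ and $t\in\Omega_2$, impose these local constraints:

- At the root, $b_v=1$ and $\tau_v=t$.
- At a $\min$ node, both children inherit $b_v$ and $\tau_v$.
- At a $+$ node with children $v',v''$, we have $b_{v'}+b_{v''}=b_v$ and $\tau_{v'}+\tau_{v''}=\tau_v$.
- At a leaf, $b_v+\varphi_v(x)\ge0$ and $\tau_v\ge0$.

The coupling constraints are $\tau_v\le b_v+\varphi_v(x)$, one for each leaf.

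Put $c_v=b_v+\varphi_v(x)$. At an inner node, $c_v$ is the minimum or the sum of its children's values, according to the type of the node. Induction from the leaves gives $0\le\tau_v\le c_v$ at every node of a feasible point. At the root this shows $\pi(Q)\subseteq\mathcal X$.

All $\tau_v$ lie in $[0,2]$. Each $b_v\ge-\varphi_v(x)$ is bounded below, and induction from the root then bounds it above. So $Q$ is compact.

Suppose the supplier's block is fixed and the consumer wants a demand $t\in[0,2]$ with $t\le c_{\rm root}$. The consumer maintains $0\le\tau_v\le c_v$ from the root down. This is automatic at a $\min$ node. At a $+$ node, it splits $\tau_v\le c_{v'}+c_{v''}$ into parts in $[0,c_{v'}]$ and $[0,c_{v''}]$.

Suppose the consumer's block is fixed and the supplier wants $x$ with $(x,t)\in\mathcal X$. The supplier maintains $b_v+\varphi_v(x)\ge\tau_v\ge0$ from the root down. This is again automatic at a $\min$ node. At a $+$ node, it sets $b_{v'}=\tau_{v'}-\varphi_{v'}(x)$ and $b_{v''}=b_v-b_{v'}$.

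These two constructions prove Lemma 1(ii) with $\varepsilon=0$. Applying the second with all $\tau_v=0$, followed by the first, shows $\pi(Q)\supseteq\mathcal X$. The game is exact by Lemma 1. ∎

*Proof of Theorem 2.* For every large multiple $n$ of 4, we construct an instance with $O(n)$ options and inequalities such that $\operatorname{msp}(f_\Xi)\ge2^n$.

**Step 1: the uncertainty set.** By Friedman's theorem [21], for all large even $n$ there is a 101-regular graph $(V,E)$ on $n$ vertices whose second adjacency eigenvalue is at most 21. Put $\ell=n/4$. If $e(T)$ counts the edges inside $T\subseteq V$, then

$$2e(T)\le101\,|T|^2/n+21|T|\le50|T|\qquad\text{whenever }|T|\le\ell. \tag{6}$$

Orient the edges arbitrarily, and let $E(v)$ be the set of edges at $v$. For $z\in\mathbb R^E$, let $\operatorname{div}_v(z)$ be the net outflow at $v$. Then $\sum_v\operatorname{div}_v(z)=0$, and each $\operatorname{div}_v(z)$ is odd when $z\in\{\pm1\}^E$.

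Let $K=2^{206}$. For a table $b\in\mathbb R^{E\times[K]}$ and a pointer $\rho\in[K]^E$, put $b[\rho]=(b_{e,\rho_e})_{e\in E}$. The value $\operatorname{div}_v(b[\rho])$ depends only on $b$ and the restriction $\kappa=\rho|_{E(v)}$, so we also write it as $\operatorname{div}_v(b[\kappa])$.

The options are the pairs $(v,\kappa)$ with $\kappa\in[K]^{E(v)}$, so $p=nK^{101}$. Let $\Xi$ be the projection onto $\xi$ of the polytope

$$-1\le b_{e,k}\le1,\qquad0\le\xi_{v,\kappa}\le102,\qquad\xi_{v,\kappa}\ge1-\operatorname{div}_v(b[\kappa]).$$

This description has $3p+2K|E|=O(n)$ inequalities. We use two families of sets of options.

- For a pointer $\rho$, let $H_\rho=\{(v,\rho|_{E(v)})\mid v\in V\}$. Summing the last inequality gives $\xi^\top\mathbf 1_{H_\rho}\ge n$. Hence $f_\Xi(H_\rho)=1$, and $0\notin\Xi$.
- For a table $b$ with entries $\pm1$, let $Z_b=\{(v,\kappa)\mid\operatorname{div}_v(b[\kappa])>0\}$. The scenario $\xi_{v,\kappa}=\max\{0,1-\operatorname{div}_v(b[\kappa])\}$ vanishes on $Z_b$. Hence $f_\Xi(Z_b)=0$.

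**Step 2: a polynomial whose degree drops at every violated vertex.** Identify functions on $\{\pm1\}^E$ with multilinear polynomials. We construct $q$ and $(q_v)_{v\in V}$ such that:

(a) the coefficient of $\chi=\prod_{e\in E}z_e$ in $q$ is 1;

(b) $\deg q_v\le|E|-\ell$, and $q(z)=q_v(z)$ whenever $\operatorname{div}_v(z)<0$.

The set $\{\operatorname{div}_v>0\}\subseteq\{\pm1\}^{E(v)}$ is a Hamming ball of radius 50. No nonzero multilinear polynomial of degree at most 50 vanishes on it: in $0/1$ coordinates centred on the ball, the evaluation matrix of the monomials is triangular with unit diagonal. Consequently some function $\mu_v$ supported on the ball has mean 1 and is orthogonal to all monomials of degrees $1,\dots,50$ in $z$, under the uniform measure. Put $\nu_v=\mu_v-1$. Every monomial of $\nu_v$ has degree at least 51, and $\nu_v=-1$ wherever $\operatorname{div}_v<0$.

Let $\nu_T=\prod_{v\in T}\nu_v$. When this product is expanded using $z_e^2=1$, only edges inside $T$ can cancel. By (6), for $|T|\le\ell$ each monomial of $\nu_T$ has degree at least $51|T|-2e(T)\ge|T|$. Define

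$$q=\chi\sum_{|T|\le\ell}\nu_T,\qquad q_v=\chi\sum_{|T|=\ell,\ v\notin T}\nu_T .$$

Multiplication by $\chi$ turns a monomial of degree $k$ into one of degree $|E|-k$. Only $T=\emptyset$ contributes a constant term to the first sum, which gives (a). The degree bound in (b) follows in the same way. If $\operatorname{div}_v(z)<0$, the terms $T$ and $T\cup\{v\}$ cancel whenever $v\notin T$ and $|T|<\ell$. The remaining terms form $q_v(z)$.

**Step 3: ranks.** Index rows by pointers $\rho$ and columns by $\pm1$ tables $b$. Define $A(\rho,b)=q(b[\rho])$ and $A_v(\rho,b)=q_v(b[\rho])$.

By (a), row $\rho$ of $A$ contains the monomial $\prod_eb_{e,\rho_e}$, which occurs in no other row. By (b), each row of $A_v$ is a combination of monomials that select one table entry on each of at most $|E|-\ell$ edges. Therefore

$$\operatorname{rank}A=K^{|E|},\qquad\operatorname{rank}A_v\le2^{|E|}K^{|E|-\ell}. \tag{7}$$

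Consider a span program for $f_\Xi$ with vectors $u_1,\dots,u_N$ and target $u_0$. Let $(v_k,\kappa_k)$ be the label of $u_k$. For each $\rho$, write $u_0=\sum_kc_k(\rho)u_k$ using only labels in $H_\rho$. For each $b$, choose a linear functional $\psi_b$ with $\psi_b(u_0)=1$ that vanishes on all vectors labelled in $Z_b$. Then $\sum_kc_k(\rho)\psi_b(u_k)=1$.

A term of this sum can be nonzero only if its label lies in $H_\rho\setminus Z_b$, which implies $\operatorname{div}_{v_k}(b[\rho])<0$. By (b),

$$A(\rho,b)=\sum_{k=1}^Nc_k(\rho)\,A_{v_k}(\rho,b)\,\psi_b(u_k).$$

Each summand is a row and column scaling of some $A_v$. Since $|E|=101n/2$, (7) gives

$$N\ge K^{\ell}2^{-|E|}=2^{206n/4-101n/2}=2^n .$$

Given $m$, take the largest multiple $n$ of 4 for which the description has at most $m$ inequalities. Then $n=\Omega(m)$ and $p\le m$. Theorem 1 yields $r_{\rm sdp}\ge(2^n/m)^{1/2}=2^{\Omega(m)}$. ∎

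*Proof of Theorem 3.*

**Upper bound.** The vertices of $\Xi$ are the permutation matrices, so $\varphi(x)$ is the minimum weight of an assignment. Minimize over the set of columns assigned to the first $\lfloor n/2\rfloor$ rows, and recurse on the two halves. The resulting formulas have

$$L_n\le2^n\big(L_{\lfloor n/2\rfloor}+L_{\lceil n/2\rceil}\big)$$

leaves, with $L_1=1$. Hence $L_n=2^{O(n)}$. Theorem 1 gives an exact game of this size, which is $\varepsilon$-sound for every $\varepsilon$.

**Lower bound.** It suffices to treat $\varepsilon=1/10$ and large $n$. Let the game have size $r$. We identify a permutation matrix $M$ with its set of nonzero entries, and fix a certificate (5) for each $M$.

**Step 1: nonnegative weights on the entries of a hedge.** Let $H=U\times W$ be a block of entries with $|U|+|W|=n+1$. Every permutation matrix meets $H$, so $\varphi(\mathbf 1_H)\ge1$. Apply Lemma 2 with

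$$x^j=|H|e_j,\quad\alpha_j=\frac1{|H|}\quad(j\in H),\qquad t^+=2-\varepsilon,\quad t^-=0,\quad\theta=\frac{1-\varepsilon}{2-\varepsilon}.$$

Here $\bar t=1-\varepsilon$. Fix the resulting points for each $H$, and let $s^0,s^j,s^\pm$ be their slack vectors.

For $k\in[r]$, put $\omega_k=(1-\theta)s^-_k/s^0_k\in[0,1]$, with $\omega_k=0$ if $s^0_k=0$. Define $u^j_k=\omega_ks^j_k/|H|\ge0$. From (4),

$$\sum_{j\in H}u^j=\frac{s^-}{2-\varepsilon},\qquad u^j\ge\frac{s^j}{|H|}-\theta s^+. \tag{8}$$

The inequality holds because $(1-\omega_k)s^j_k/|H|\le(1-\omega_k)s^0_k=\theta s^+_k$.

Let $h(H,j,M)=\lambda_M^\top u^j\ge0$. By (5) and (8),

$$\sum_{j\in H}h(H,j,M)\le\frac{\sigma_M(w^-)}{2-\varepsilon}=\frac{1+|M\cap H|}{2-\varepsilon}. \tag{9}$$

We claim that

$$M\cap H=\{j\}\quad\Longrightarrow\quad h(H,j,M)\ge1-\varepsilon. \tag{10}$$

Put $\gamma_i=g_i(w^0_i)$, and evaluate (5) at three points.

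- At $w^+$, the slack $\sigma_M$ is $\varepsilon$. Hence $\lambda_M^\top s^++\gamma_1\le\varepsilon$.
- At $w^{j'}$, for any $j'\in H\setminus\{j\}$, it is also $\varepsilon$. Such a $j'$ exists because $|H|\ge n$. Hence $\gamma_2\le\varepsilon$.
- At $w^j$ it is $|H|+\varepsilon$. Moreover $g_1(w_1^j)\le|H|\gamma_1$, by (4) and nonnegativity of $g_1$. Hence $\lambda_M^\top s^j\ge|H|(1-\gamma_1)$.

Now (8) gives $h(H,j,M)\ge1-\gamma_1-\theta\lambda_M^\top s^+\ge1-\varepsilon$, proving (10).

**Step 2: symmetrization.** Let $N\equiv3\pmod4$ be largest with $2N+1\le n$. Name $2N+1$ of the indices $0,1,1',\dots,N,N'$. For $I\subseteq[N]$, let $H_I$ be the block with rows $\{0\}\cup I$ and all columns outside $I$. Its side lengths sum to $n+1$. For $I^*\subseteq[N]$, let $M_{I^*}$ swap $i$ and $i'$ for each $i\in I^*$ and fix all other indices. Then

$$M_{I^*}\cap H_I=\{(0,0)\}\cup\{(i,i')\mid i\in I\cap I^*\}.$$

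Let $\Gamma$ permute the rows and the columns independently and uniformly at random, and put

$$G_\Gamma(I,I^*)=h\big(\Gamma H_I,\ \Gamma(0,0),\ \Gamma M_{I^*}\big).$$

For fixed $\Gamma$, this is a sum of $r$ products of a nonnegative function of $I$ and a nonnegative function of $I^*$. By (9), each product is at most 2 when $|I\cap I^*|\le1$. By (10), $G_\Gamma\ge0.9$ on disjoint pairs.

Suppose $I\cap I^*=\{i\}$. Swapping rows $0,i$ and columns $0,i'$ preserves $H_I$ and $M_{I^*}$, and exchanges their two common entries. These entries therefore have the same expected weight, and (9) gives

$$\mathbb E_\Gamma\,G_\Gamma(I,I^*)\le\frac{3}{2(2-\varepsilon)}<0.8 .$$

**Step 3: corruption.** Let $\ell=(N+1)/4$. For $k\in\{0,1\}$, let $\mathbb E_k$ be the uniform average over pairs of $\ell$-subsets of $[N]$ with intersection of size $k$. Lemma 4 of [17] states the following. If $Y(I,I^*)=f(I)g(I^*)$ with $f,g\ge0$, and $0<\eta<1$, then

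$$(1-\eta)\mathbb E_0Y-\mathbb E_1Y\le\|Y\|_\infty\,2^{-\eta^2\ell/(16\ln2)+O(\log\ell)}.$$

The supremum is over these two families of pairs, and the implied constant is absolute.

Take $\eta=1/18$, sum over the $r$ products in $G_\Gamma$, and average over $\Gamma$. This yields

$$0.05=\tfrac{17}{18}\cdot0.9-0.8\le2r\cdot2^{-\Omega(n)},$$

so $r=2^{\Omega(n)}$. ∎

### C. Proofs of §IV

*Proof of Proposition 1.* For $x\ge0$, the value $\varphi(x)$ is the length of a shortest path from $1$ to $n$. Let $\operatorname{dist}_k$ denote distance using at most $k$ arcs. The recursion

$$\operatorname{dist}_{2k}(u,v)=\min_z\{\operatorname{dist}_k(u,z)+\operatorname{dist}_k(z,v)\}$$

gives $L(\varphi)\le(2n)^{\lceil\log_2n\rceil}$.

A set of arcs is a hedge exactly when it meets every path from $1$ to $n$. So $f^*(H)=1-f_\Xi([p]\setminus H)$ is directed connectivity, for which $\operatorname{msp}(f^*)=n^{\Omega(\log n)}$ by [11].

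We recall the standard duality $\operatorname{msp}(f^*)\le\operatorname{msp}(f_\Xi)$. Given a program for $f_\Xi$ with vectors $u_k$ and target $u_0$, consider the nonempty affine space $\mathcal C=\{c\mid\sum_kc_ku_k=u_0\}$. We have $f^*(H)=1$ exactly when the coordinate functions $c_k$ labelled in $H$ have no common zero on $\mathcal C$. By linear algebra, this happens exactly when they span the constant function 1 on $\mathcal C$. These functions therefore form a program of the same size for $f^*$.

Since $p\le n^2$, Theorem 1 gives both claims. ∎
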